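\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Ideal clutters with $2^{n-o(n)}$ members}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How many members can an ideal clutter over $n$ elements have? We prove that the answer is $2^{n-o(n)}$, as it is for arbitrary clutters, even if the clutter and its blocker must both have the max-flow min-cut property. It follows that testing idealness through a filter oracle takes $2^{n-o(n)}$ calls, with or without randomization. This raises the $\Omega(2^{n/2})$ bound of Abdi, Cornu\'ejols, Guenin and Tun\c{c}el to the best possible exponent. The same bound holds for testing the packing property, the max-flow min-cut property, or the presence of a $\Delta_3$ minor. The main tool is an operation that grafts clutters onto the words of an error-correcting code.
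\end{abstract}

\paragraph{Background}
A \emph{clutter} $\cC$ over a finite \emph{ground set} $V$ is a family of pairwise incomparable subsets of $V$, its \emph{members}. A \emph{cover} is a set that meets every member. The minimal covers form a clutter $b(\cC)$, the \emph{blocker}, and $b(b(\cC))=\cC$~\cite{EF}. We say that $\cC$ is \emph{ideal} if every vertex of $\{x\in\mathbb{R}_+^V: x(C)\geq 1~\forall C\in\cC\}$ is integral, where $x(C):=\sum_{v\in C}x_v$. The vertices then correspond to the minimal covers, and the members correspond to the facets other than the nonnegativity constraints. By a theorem of Lehman, the blocker of an ideal clutter is ideal~\cite{Lehman}.

A \emph{filter oracle} for $\cC$ answers queries of the form ``does $X\subseteq V$ contain a member?''. Let $n:=|V|$. With $2^n$ calls one learns $\cC$, and can therefore decide whether it is ideal. Seymour showed that polynomially many calls suffice to certify non-idealness~\cite{Seymour90}. In contrast, Abdi, Cornu\'ejols, Guenin and Tun\c{c}el proved that deciding idealness takes $\Omega(2^{n/2})$ calls~\cite{ACGT}. They start from an ideal clutter with $2^{n/2}$ members, and hide a small non-ideal clutter near one of the members.

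Their argument leads to an extremal question: \emph{what is the largest number $\mu(n)$ of members of an ideal clutter over $n$ elements?} As we explain at the end, $\mu(n)$ determines the number of calls needed to test idealness up to a factor of $O(n)$. Sperner's theorem gives $\mu(n)\leq\binom{n}{\lfloor n/2\rfloor}$, but familiar ideal clutters are exponentially smaller. The blocker of $n/3$ disjoint triples has $3^{n/3}$ members, a growth rate of about $1.44$. For the minimal $st$-vertex separators of a graph, Gaspers and Mackenzie obtained a rate of about $1.45$~\cite{GM}, and Fomin and Villanger proved an upper bound of $O(1.6181^n)$~\cite{FV}. The clutters in~\cite{ACGT} are \emph{cuboids}~\cite{ACGL}: the ground set is split into pairs, and each member takes exactly one element of each pair. A cuboid has at most $2^{n/2}$ members and at most $3^{n/2}+n/2$ minimal covers.

One might therefore expect that $\mu(n)=O(c^n)$ for some $c<2$. In this note we show instead that
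\[
\mu(n)\geq 2^{\,n-O(n/\log\log n)}
\]
(Theorem~\ref{count}), and we deduce the same lower bound on the number of calls needed to test idealness (Theorem~\ref{test}). All logarithms are to base $2$.

Our clutters satisfy a condition stronger than idealness. Let $w\in\Z_+^V$. A \emph{$w$-packing} is a list of sets, with repetitions allowed, in which each $v\in V$ occurs at most $w_v$ times. Write $\tau(\cC,w)$ for the minimum weight of a cover, and $\lambda(\cC,w)$ for the minimum weight of a member. The clutter $\cC$ has the \emph{max-flow min-cut property} if for every $w$ there is a $w$-packing of $\tau(\cC,w)$ members. This property implies idealness~\cite{EG}. Note that $b(\cC)$ has it iff for every $w$ there is a $w$-packing of $\lambda(\cC,w)$ covers of $\cC$. We call $\cC$ \emph{doubly Mengerian} if $\cC\neq\{\},\{\emptyset\}$ and both $\cC$ and $b(\cC)$ have the max-flow min-cut property. For example, $\{\{1\},\ldots,\{m\}\}$ is doubly Mengerian. Adding elements that lie in no member does not affect the property.

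The \emph{product} of clutters $\cD_1,\ldots,\cD_k$ over disjoint ground sets is the clutter $\{D_1\cup\cdots\cup D_k: D_r\in\cD_r~\forall r\in[k]\}$. A set covers the product iff it covers one of the factors, so each minimal cover lies in the ground set of a single factor. A product of doubly Mengerian clutters is doubly Mengerian. Indeed, its value of $\tau$ is $\min_r\tau(\cD_r,w)$, and we may take termwise unions of packings of members. Its value of $\lambda$ is $\sum_r\lambda(\cD_r,w)$, and we may concatenate packings of covers.

\paragraph{Grafting}
Let $d\geq1$ and $m\geq2$ be integers, and let $V$ be partitioned into nonempty \emph{cells} $T_{i,s}$, $i\in[d]$, $s\in[m]$. For a \emph{word} $a\in[m]^d$, put $T(a):=T_{1,a_1}\cup\cdots\cup T_{d,a_d}$. Two words are \emph{neighbours} if they differ in exactly one position. A \emph{code} is a set $K\subseteq[m]^d$ in which any two distinct words differ in at least three positions. Suppose that for each $a\in K$ we are given a clutter $\cD_a$ over $V-T(a)$. The \emph{grafted clutter} consists of the inclusionwise minimal sets in
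\begin{equation}\label{family}
\{T(a):a\in[m]^d-K\}\ \cup\ \{T(a)\cup D: a\in K,\ D\in\cD_a\}.
\end{equation}

Several earlier ideas lie behind this definition. If $m=2$ and the cells are singletons, then the sets $T(a)$, $a\in[m]^d$, form the cuboid of the full hypercube. Discarding those with $a\in K$ preserves idealness, by a result of Cornu\'ejols and Lee~\cite{CL} that is also used in~\cite{ACGT}. For fixed $i$, the cells $T_{i,s}$ will play the role of the \emph{tribes} of Ben-Or and Linial~\cite{BL}. The idea of gaining members by letting the position of an exceptional block vary appears in~\cite{GM}. The important feature of~\eqref{family} is that $\cD_a$ needs no elements of its own, as it reuses the cells that $a$ leaves free. The next lemma gives a condition under which this is safe.

\begin{lemma}\label{graft}
Suppose that for each $a\in K$, the clutter $\cD_a$ is doubly Mengerian, and each of its minimal covers has at most one element in each cell. Then the grafted clutter $\cC$ is doubly Mengerian. Moreover, the sets $T(a)\cup D$, where $a\in K$ and $D\in\cD_a$ contains no cell, are distinct members of $\cC$.
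\end{lemma}
\begin{proof}
If $D\in\cD_a$ contains no cell, then the only cells inside $T(a)\cup D$ are those of $T(a)$. Hence this set determines $a$ and $D$, and it contains no other set in~\eqref{family}. This proves the second statement. For the first, we use two kinds of covers of $\cC$:
\begin{itemize}
\item[(C1)] for $i\in[d]$, any set that meets each of $T_{i,1},\ldots,T_{i,m}$;
\item[(C2)] for $a\in K$, any cover of $\cD_a$ that meets every cell outside $T(a)$.
\end{itemize}
A set as in (C2) is a cover because it meets $T(c)$ for every word $c\neq a$. Fix $w\in\Z_+^V$.

\medskip\noindent\emph{Packing members.}
Let $\tau:=\tau(\cC,w)$. It suffices to find a $w$-packing of $\tau$ sets from~\eqref{family}. Let $u_{i,s}$ be the smallest weight of an element of $T_{i,s}$. Call a list of $\tau$ words \emph{feasible} if, for all $i$ and $s$, at most $u_{i,s}$ of its entries have the letter $s$ in position $i$. By (C1), $\sum_s u_{i,s}\geq\tau$ for each $i$, so a feasible list can be filled in one position at a time. Choose a feasible list with as few entries in $K$ as possible. The sets $T(c)$, for $c$ in the list, form a $w$-packing, so we are done if no entry is in $K$. Otherwise, let $a\in K$ be an entry. We make two observations.

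First, every entry is $a$ or a neighbour of $a$. For suppose an entry $c$ differs from $a$ in two positions $i,j$. We may exchange the letters of the entries $a$ and $c$ in position $i$, or instead in position $j$. Either exchange keeps the list feasible and turns $a$ into a neighbour of $a$, which is not in $K$. The two possible replacements for $c$ differ from each other in exactly two positions, so one of them is not in $K$. That exchange lowers the number of entries in $K$, a contradiction.

Secondly, if $s\neq a_i$, then exactly $u_{i,s}$ entries have the letter $s$ in position $i$. Otherwise, changing the $i$th letter of the entry $a$ to $s$ would keep the list feasible and lower the number of entries in $K$.

Thus the list consists of $U:=\sum_{i}\sum_{s\neq a_i}u_{i,s}$ neighbours of $a$, none of them in $K$, and $\tau-U$ copies of $a$. On $V-T(a)$, the capacity left unused is $w'_v:=w_v-u_{i,s}$ for $v\in T_{i,s}$. Let $B$ be a minimal cover of $\cD_a$. Extend it to a set $B'$ by adding a lightest element of each cell outside $T(a)$ that $B$ misses. Then $B'$ is a cover of $\cC$ by (C2). As $B$ has at most one element in each cell,
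\[
\tau\leq w(B')=w'(B)+U.
\]
Hence $\tau(\cD_a,w')\geq\tau-U$, and there is a $w'$-packing of $\tau-U$ members of $\cD_a$. Attaching these to the $\tau-U$ copies of $T(a)$ gives the required $w$-packing.

\medskip\noindent\emph{Packing covers.}
Let $\lambda:=\lambda(\cC,w)$ and $\theta_i:=\min_s w(T_{i,s})$. Choose a word $a$ with $w(T_{i,a_i})=\theta_i$ for all $i$, and put $\delta:=\lambda-\sum_i\theta_i$. For each $i$, there is a $w$-packing of $\theta_i$ covers of kind (C1) inside $T_{i,1}\cup\cdots\cup T_{i,m}$. So we are done if $\delta\leq0$.

Suppose $\delta>0$. Then $w(T(a))<\lambda$, so $a\in K$. No neighbour $c$ of $a$ is in $K$, so each of them satisfies $w(T(c))\geq\lambda$. In other words,
\begin{equation}\label{room}
w(T_{i,s})\geq\theta_i+\delta\qquad\text{whenever }s\neq a_i.
\end{equation}
Also, $w(D)\geq\lambda-w(T(a))=\delta$ for every $D\in\cD_a$. Hence there is a $w$-packing $B_1,\ldots,B_\delta$ of minimal covers of $\cD_a$. Consider a cell $T_{i,s}$ with $s\neq a_i$. If $r$ of these sets meet it, then they use exactly $r$ units of its total capacity. By~\eqref{room}, we can add an element of the cell to each of the other $\delta-r$ sets, and still have at least $\theta_i$ units left. Doing so for all such cells gives a $w$-packing of $\delta$ covers of kind (C2). Every cell $T_{i,s}$, including those with $s=a_i$, now has at least $\theta_i$ unused units. We can therefore add $\theta_i$ covers of kind (C1) for each $i$, for a total of $\delta+\sum_i\theta_i=\lambda$ covers.
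\end{proof}

To meet the hypothesis of Lemma~\ref{graft}, we place $k$ copies of a clutter in the rows of an array, take their product, and use the columns as cells. Each minimal cover then lies in a single row. Here is the intuition for why this pays off. If the members occupy a fraction $p$ of each row, then a column is full with probability about $p^k$. So at little cost we can insist that none of $m\approx p^{-k}$ columns is full, and then insert one full column in any of $m$ places. The $k$ new elements multiply the number of members by roughly $p^{-k}$. This is also the factor by which $\binom{n}{pn}$ grows when both of its arguments increase by $k$. We can thus raise $p$ from nearly $0$ to $\frac12$ in small steps, while almost keeping pace with the binomial coefficient. The next lemma is one such step.

\begin{lemma}\label{step}
Let $q,j,d,k$ be positive integers such that $d\geq q\geq16$, $j<q$ and $\big(\frac{j}{q+j}\big)^{k-1}\leq\frac1{4q}$. Suppose a doubly Mengerian clutter $\cD$ over $(q+j)d$ elements has $M$ members of size $jd$. Then some doubly Mengerian clutter over $(q+j+1)kd$ elements has at least $(q/16)^dM^k$ members of size $(j+1)kd$.
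\end{lemma}
\begin{proof}
Let $N:=(q+j)d\leq2qd$, and let $[N]$ be the ground set of $\cD$. Take independent uniformly random permutations $\pi_1,\ldots,\pi_k$ of $[N]$, and fix members $D_1,\ldots,D_k$ of size $jd$. The sets $\pi_r(D_r)$ are independent uniformly random $jd$-subsets of $[N]$. The set $R:=\bigcap_{r<k}\pi_r(D_r)$ has expected size $N\big(\frac{j}{q+j}\big)^{k-1}\leq d/2$, so $|R|\leq d$ with probability at least $\frac12$. Given such an $R$, the probability that $\pi_k(D_k)$ avoids it is
\[
\prod_{t=0}^{|R|-1}\frac{qd-t}{N-t}\ \geq\ \Big(\frac{q-1}{2q}\Big)^{|R|}\ \geq\ 4^{-d}.
\]
By averaging, we can fix the permutations so that $\bigcap_{r\in[k]}\pi_r(D_r)=\emptyset$ for at least $\frac12 4^{-d}M^k$ of the $M^k$ tuples $(D_1,\ldots,D_k)$.

Place $\pi_r(\cD)$ on row $r$ of the array $[k]\times[N]$, and let $\cE$ be the product of these $k$ clutters. Then $\cE$ is doubly Mengerian, and each of its minimal covers has at most one element in each column. It has at least $\frac12 4^{-d}M^k$ members of size $jkd$ that contain no column.

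Let $m:=q+j+1$, and note that $q\leq m\leq2d$. At most $(dm)^2\leq4d^4$ words of $[m]^d$ differ from a given word in at most two positions. A greedy choice therefore yields a code $K$ with $|K|\geq q^d/(4d^4)$. Take $dm$ disjoint cells $T_{i,s}$ of size $k$. For each $a\in K$, there are exactly $d(m-1)=N$ cells outside $T(a)$; let $\cD_a$ be a copy of $\cE$ whose columns are these cells. The grafted clutter has $mkd$ elements. By Lemma~\ref{graft}, it is doubly Mengerian and has at least
\[
\frac{q^d}{4d^4}\cdot\frac{M^k}{2\cdot4^d}\ \geq\ \Big(\frac q{16}\Big)^dM^k
\]
members of size $kd+jkd$. The inequality holds because $8d^4\leq4^d$ for $d\geq8$.
\end{proof}

\paragraph{The results}
Iterating Lemma~\ref{step} answers the extremal question.

\begin{theorem}\label{count}
For every sufficiently large $n$, there is a doubly Mengerian clutter over $n$ elements with at least $2^{\,n-O(n/\log\log n)}$ members. In particular, $\mu(n)=2^{n-o(n)}$.
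\end{theorem}
\begin{proof}
Let $q\geq16$ be an integer and $L:=\log q$. Put $d_1:=q$, and for $j\in[q-1]$ put
\[
\ell_j:=\log\frac{q+j}{j},\qquad k_j:=\Big\lceil\frac L{\ell_j}\Big\rceil+3,\qquad d_{j+1}:=k_jd_j.
\]
Since $\ell_j\geq1$, we have $(k_j-1)\ell_j\geq L+2$, so $q,j,d_j,k_j$ satisfy the hypotheses of Lemma~\ref{step}. Let $\cC_1$ be the product of $d_1$ copies of $\{\{1\},\ldots,\{q+1\}\}$, and obtain $\cC_2,\ldots,\cC_q$ by applying the lemma repeatedly. Then $\cC_j$ is a doubly Mengerian clutter over $(q+j)d_j$ elements. Write its number of members of size $jd_j$ as $2^{h_jd_j}$. Then $h_1=\log(q+1)$, and
\[
h_{j+1}-h_j\ \geq\ \frac{L-4}{k_j}\ \geq\ \ell_j\cdot\frac{L-4}{L+4\ell_j}\ =\ \ell_j-\frac{4\ell_j(1+\ell_j)}{L+4\ell_j}\ \geq\ \ell_j-\frac{8\ell_j^2}{L}.
\]
To add up these inequalities, note that
\begin{align*}
h_1+\sum_{j=1}^{q-1}\ell_j&=\log\left((q+1)\binom{2q-1}{q-1}\right)\geq\log\left((q+1)\frac{2^{2q-1}}{2q}\right)\geq2q-2,\\
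\sum_{j=1}^{q-1}\ell_j^2&\leq\sum_{j=1}^{q}\Big(\log\frac{2q}{j}\Big)^2\leq q\int_0^1\Big(\log\frac2x\Big)^2dx=q\Big(1+\frac2{\ln2}+\frac2{(\ln 2)^2}\Big)\leq9q.
\end{align*}
Hence $h_q\geq2q-2-72q/L\geq2q(1-37/L)$. So $\cC_q$ has $n_q:=2qd_q$ elements and at least $2^{(1-37/L)n_q}$ members. Moreover, $k_j\leq L+4\leq q/2$ for all $j$, so
\[
n_q\leq2q^2(q/2)^{q-1}\leq q^q\leq2^{q^2/2}.
\]

Given a large $n$, choose $q:=\lfloor\sqrt{\log n}\rfloor$. Then $n_q\leq\sqrt n$ and $L=\Theta(\log\log n)$. Take the product of $\lfloor n/n_q\rfloor$ copies of $\cC_q$, and add unused elements until there are $n$ in all. This clutter is doubly Mengerian, and it has at least $2^{(1-37/L)(n-\sqrt n)}=2^{\,n-O(n/\log\log n)}$ members.
\end{proof}

Thus an integral set covering polyhedron in $\mathbb{R}^n$ can have $2^{n-o(n)}$ facets. Passing to the blocker gives one with $2^{n-o(n)}$ vertices.

We now return to the filter oracle. For disjoint $I,J\subseteq V$, the \emph{minor} $\cC\setminus I/J$ has ground set $V-(I\cup J)$, and its members are the minimal sets $X$ such that $X\cup J$ contains a member of $\cC$. Idealness and the max-flow min-cut property are inherited by minors~\cite{Seymour77}. So is the \emph{packing property}, which asks that every minor have as many disjoint members as the size of its smallest cover. All three properties hold for doubly Mengerian clutters, and all three fail for $\Delta_3:=\{\{1,2\},\{2,3\},\{1,3\}\}$. The next theorem therefore applies to each of them. Its proof follows~\cite{ACGT} in hiding a bad minor at a member.

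\begin{theorem}\label{test}
Let $\mathsf{P}$ be a minor-closed property that holds for all doubly Mengerian clutters, but not for all clutters. Suppose a randomized algorithm decides $\mathsf{P}$ for clutters over $n$ elements, with error probability at most $\frac13$, using at most $t$ calls to a filter oracle. Then $t\geq2^{\,n-O(n/\log\log n)}$.
\end{theorem}
\begin{proof}
Fix a clutter $\cH$ that fails $\mathsf{P}$, with ground set $W$. Let $\cG$ be the clutter given by Theorem~\ref{count} over a set $V$ of $n-|W|$ further elements. Viewed as a clutter over $V\cup W$, it satisfies $\mathsf{P}$. For $C\in\cG$, let $\cG_C$ be the clutter over $V\cup W$ formed by the minimal sets in
\[
(\cG-\{C\})\ \cup\ \{C\cup\{v\}:v\in V-C\}\ \cup\ \{C\cup H:H\in\cH\}.
\]
Then $\cG_C\setminus(V-C)/C=\cH$, so $\cG_C$ fails $\mathsf{P}$. The oracles for $\cG$ and $\cG_C$ agree on every set $X$ with $X\cap V\neq C$.

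Run the algorithm on $\cG$. By averaging, there is a member $C$ such that a set $X$ with $X\cap V=C$ is queried with probability at most $t/|\cG|$. If no such set is queried, then the run on $\cG_C$ with the same random bits gives the same output. The probabilities of accepting $\cG$ and $\cG_C$ differ by at least $\frac13$, so $t\geq|\cG|/3$.
\end{proof}

The $\Omega(2^{n/2})$ bound of~\cite{ACGT} also applies to detecting a $\Delta_3$ minor. We obtain the optimal exponent for this minor and for nearly every other one.

\begin{theorem}
Fix a clutter $\cH$ with at least two members and at least two minimal covers. Deciding whether a clutter over $n$ elements has a minor isomorphic to $\cH$, with error probability at most $\frac13$, takes $2^{n-o(n)}$ calls to a filter oracle.
\end{theorem}
\begin{proof}
Call a clutter \emph{complete} if, for some $s\geq0$, its members are all the $s$-subsets of some subset $W'$ of the ground set. If $\cH$ is complete, then the hypothesis gives $2\leq s<|W'|$. So $\cH$ has a $\Delta_3$ minor and is non-ideal, and Theorem~\ref{test} applies to the property of having no $\cH$ minor. Otherwise, repeat the proof of Theorem~\ref{test} with $\cG$ the clutter of all $\lfloor|V|/2\rfloor$-subsets of $V$. Every minor of $\cG$ is complete, so none is isomorphic to $\cH$.
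\end{proof}

Finally, let us verify that $\mu(n)$ governs the cost of testing idealness. For any element $v$, we have $|\cC|\leq|\cC\setminus v|+|\cC/v|$, so $\mu(n)\leq2\mu(n-1)$. The proof of Theorem~\ref{test}, with $\cH=\Delta_3$ and $\cG$ a largest ideal clutter, thus shows that at least $\mu(n-3)/3\geq\mu(n)/24$ calls are needed.

Conversely, $O(n\mu(n))$ calls suffice, by the standard method for learning a monotone function (see~\cite{BI}). Keep a list of members and a list of minimal covers. As long as some set $X$ contains no listed member and meets every listed cover, query it. With at most $n$ further calls, we find a new member inside $X$ or a new minimal cover disjoint from $X$. If either list grows longer than $\mu(n)$, then the clutter is non-ideal, by the definition of $\mu(n)$ and Lehman's theorem. Otherwise, the process ends with the clutter known.

We have made no attempt to optimize constants, and the convergence in Theorem~\ref{count} is very slow. The order of $n-\log\mu(n)$ remains open: it is $\Omega(\log n)$ by Sperner's theorem, and $O(n/\log\log n)$ by Theorem~\ref{count}.

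{\small
\begin{thebibliography}{99}

\bibitem{ACGT} A.~Abdi, G.~Cornu\'ejols, B.~Guenin, and L.~Tun\c{c}el. Testing idealness in the filter oracle model. \emph{Oper. Res. Lett.}, 50(6):753--755, 2022. arXiv:2202.07299.

\bibitem{ACGL} A.~Abdi, G.~Cornu\'ejols, N.~Guri\v{c}anov\'a, and D.~Lee. Cuboids, a class of clutters. \emph{J. Combin. Theory Ser. B}, 142:144--209, 2020.

\bibitem{BL} M.~Ben-Or and N.~Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In \emph{Proc. 26th FOCS}, pages 408--416, 1985.

\bibitem{BI} J.~C. Bioch and T.~Ibaraki. Complexity of identification and dualization of positive Boolean functions. \emph{Inform. and Comput.}, 123(1):50--63, 1995.

\bibitem{CL} G.~Cornu\'ejols and D.~Lee. On some polytopes contained in the 0,1 hypercube that have a small Chv\'atal rank. In \emph{IPCO 2016}, LNCS 9682, pages 300--311, 2016.

\bibitem{EF} J.~Edmonds and D.~R. Fulkerson. Bottleneck extrema. \emph{J. Combin. Theory}, 8:299--306, 1970.

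\bibitem{EG} J.~Edmonds and R.~Giles. A min-max relation for submodular functions on graphs. \emph{Ann. Discrete Math.}, 1:185--204, 1977.

\bibitem{FV} F.~V. Fomin and Y.~Villanger. Treewidth computation and extremal combinatorics. \emph{Combinatorica}, 32(3):289--308, 2012.

\bibitem{GM} S.~Gaspers and S.~Mackenzie. On the number of minimal separators in graphs. arXiv:1503.01203, 2015.

\bibitem{Lehman} A.~Lehman. On the width-length inequality. \emph{Math. Programming}, 16(2):245--259, 1979.

\bibitem{Seymour77} P.~D. Seymour. The matroids with the max-flow min-cut property. \emph{J. Combin. Theory Ser. B}, 23:189--222, 1977.

\bibitem{Seymour90} P.~D. Seymour. On Lehman's width-length characterization. In \emph{Polyhedral Combinatorics}, DIMACS Ser. Discrete Math. Theoret. Comput. Sci.~1, pages 107--117, 1990.

\end{thebibliography}
}

\end{document}
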